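# Stabilization of Unstable Physical Models by Causal Noise: A Complete Graphical Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

In the model of Chen, Shi and Yue (2026), a physical law supplies the drift of a stochastic differential equation (SDE), and a causal graph specifies which variables set the noise level of which. We ask which graphs allow the noise to stabilize the physics. We prove that Lipschitz couplings on a graph can make every linearly bounded drift almost surely exponentially stable if and only if each strongly connected component contains a self-loop. A single self-loop therefore suffices for a strongly connected network of any size, even a directed ring. One coupling, multiplied by a constant, works for all such drifts and attains any prescribed decay rate. The criterion covers graphs on which no Lipschitz static feedback can stabilize. The proof uses rapidly oscillating noise levels to pass information along the graph. For linear couplings we give a necessary condition and a sufficient matching condition, and we show that nonlinearity is essential to the criterion.

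## 1 Introduction

Chen, Shi and Yue (2026) combine mechanistic knowledge and causal structure in the SDE

$$
dX_i(t)=g_i(t,X_t)\,dt+h_i\big(X_{\mathrm{pa}(i)}(t)\big)\,dW_i(t),\qquad i\in[p]. \tag{1}
$$

Here $g$ is the physical model, the $W_i$ are independent Brownian motions, and $\mathrm{pa}(i)$ is the parent set of $i$ in a directed graph. Their recovery theory has a stable and an unstable regime. For $g(x)=Bx$ and $h(x)=Ax$, they certify stability by $\|e^{Bt}\|\le me^{\omega t}$ and $2\omega+m^2\|A\|_F^2<0$. In this condition the physics provides a stability margin and the causal coupling consumes it.

Sample paths can behave differently from second moments. The solution of $dX=X\,dt+\sigma X\,dW$ tends to zero almost surely when $\sigma^2>2$. In the language of (1), a self-loop has stabilized an unstable law. This suggests the following question.

> **Research Question:** *For which causal graphs can the coupling stabilize every physical model?*

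There are two difficulties. *First*, a coupling cannot push a variable toward the origin. It only sets the speed at which the variable diffuses. *Second*, each speed depends only on the present values of the parents. A node without a self-loop does not know its own state, and on a long ring every node sees at most two coordinates.

### 1.1 Main Contributions

**A complete criterion.** Theorem 1 shows that a graph can stabilize every physical model exactly when each strongly connected component has a self-loop. The coupling needs only a bound on the size of the drift, so the physics may be imperfectly known.

**Separation from feedback and from linear noise.** Theorem 2 shows that linear couplings and deterministic feedback both require a cycle cover, which Theorem 1 does not. It also shows that a linear coupling can stabilize a variable that has no self-loop.

**Two graph operations.** We prove that a node with a self-loop can be given the parents of its parents, and can hand its own parents to its children, without changing the answer. These operations reduce a strongly connected graph with one self-loop to the complete graph.

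## 2 Literature Review

**Causal Graphs in SDEs.** Sokol and Hansen (2014) interpret dependence in the coefficients of an SDE causally. Manten et al. (2025) learn graphs that include dependence through the diffusion term, and Chen, Shi and Yue (2026) place the unknown graph entirely in that term. These works concern interpreting and recovering the graph. To our knowledge, its power to stabilize has not been studied.

**Stabilization by Noise.** The subject goes back to Khasminskii (see Khasminskii, 2012), whose method of averaging the logarithmic growth rate over an angular process we use. Arnold, Crauel and Wihstutz (1983) show that zero-mean stationary parameter noise can stabilize a linear system exactly when its trace is negative. Mao (1994) stabilizes every linearly bounded drift by linear Itô noise, and Appleby, Mao and Rodkina (2008) treat nonlinear noise. Mao's criterion requires radial noise at every state, which on the coordinate axes forces a self-loop at every node. Theorem 1 reaches the same conclusion with one self-loop per component, and no fewer will do. Hoshino et al. (2016) use noise to stabilize systems that have no smooth stabilizing feedback, without a graph constraint.

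**Stabilization under a Graph Constraint.** Belabbas (2013) asks which zero patterns contain a Hurwitz matrix. A self-loop in each component is one of several necessary conditions. Symmetric patterns are characterized by Kirkoryan and Belabbas (2014). For general patterns, Poças, Ramos and Pequito (2026) show that neither Belabbas's necessary conditions nor his sufficient condition is exact. For nonlinear noise, we find that the self-loop condition alone is exact. The idea that decentralized controllers can signal through the plant is classical (Witsenhausen, 1968; Anderson and Moore, 1981). In our setting the signalling must be done with no clock, no memory and no control of the drift.

**Homogenization.** We use periodic homogenization (Bensoussan, Lions and Papanicolaou, 1978), oscillating test functions (Evans, 1989), and repeated lamination as in the theory of composites (Francfort and Murat, 1986). What is new is their use to create edges.

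## 3 Stabilization Through Causal Coupling

### 3.1 Problem Setup

Let $G$ be a directed graph on $[p]=\{1,\dots,p\}$, with $\mathrm{pa}(i)=\{j:j\to i\}$. Node $i$ has a *self-loop* if $i\in\mathrm{pa}(i)$. The *components* of $G$ are its strongly connected components, including those with one node. We write $|\cdot|$ for the Euclidean norm.

A *coupling on $G$* is a globally Lipschitz map $h:\mathbb R^p\to\mathbb R^p$ such that $h(0)=0$ and $h_i$ depends only on $x_{\mathrm{pa}(i)}$. It *uses* the edge $j\to i$ if $h_i$ is not constant in $x_j$. This is the notion of causal coupling in Chen, Shi and Yue (2026).

A *physical model of size $K$* is a measurable map $g(t,x)$ that is locally Lipschitz in $x$, uniformly in $t$, and satisfies $|g(t,x)|\le K|x|$. Equation (1) then has a unique global solution from every $x_0\in\mathbb R^p$, and the origin is an equilibrium.

### 3.2 A Heuristic Motivation for the Criterion

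The following two mechanisms are made precise in Lemmas 8 and 9. In both, node $\ell$ has a self-loop.

**Speaking.** Let the variance of $\ell$ oscillate rapidly as a function of $x_\ell$. The process lingers where its variance is small. Node $\ell$ can therefore choose the distribution of its fast phase, as a function of its parents, while its large-scale variance stays fixed. A child whose variance depends on this phase behaves as if it saw the parents of $\ell$.

**Listening.** Let the variance of $\ell$ have tall, thin spikes in a phase that involves both $x_\ell$ and a parent $x_j$. While $x_j$ is nearly frozen, $x_\ell$ crosses the spikes quickly and they have no effect. While $x_j$ moves, it sweeps the spikes across $x_\ell$ and they contribute their full mass. Thus $\ell$ senses the fraction of time for which $j$ is active. Node $j$ can encode its own parents in this fraction without changing its average variance.

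## 4 Main Theoretical Results

The lemmas used below are stated in Appendix A and proved in Appendix B.

### 4.1 The Graphical Criterion

**Theorem 1 (Stabilizing graphs).** *Let $G$ be a directed graph on $[p]$.*

1. *Suppose every component contains a self-loop. Then there are a coupling $h^*$ on $G$ that uses every edge, and constants $q\in(0,1)$ and $C$, all depending only on $G$, with the following property. Let $K,\gamma>0$ and $\sigma^2\ge C(K+\gamma)$. For every physical model of size $K$ and every $x_0$, the solution of (1) with $h=\sigma h^*$ satisfies*
$$
\mathbb E\sup_{t\ge0}\big(e^{\gamma t}|X_t|\big)^q\le C|x_0|^q. \tag{2}
$$
*In particular, $\limsup_{t\to\infty}t^{-1}\log|X_t|\le-\gamma$ almost surely.*

2. *Suppose some component contains no self-loop, and let $g(x)=bx$ with $b\ge0$. Then for every coupling on $G$ there are initial states arbitrarily close to the origin from which $\mathbb P(X_t\to0)=0$.*

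*Proof.* *For the first statement*, Lemma 4 reduces the problem to finding a contracting coupling on each component. On a single node, $h(x)=x$ is contracting. We may therefore assume that $G$ is strongly connected, that $p\ge2$, and that node $\ell$ has a self-loop.

Suppose that $G$ carries no contracting coupling. Then $G$ is obstructed, by Lemma 6(a). By Lemma 9, the graph remains obstructed when we give $\ell$ all parents of one of its parents. Every node is an ancestor of $\ell$, so after finitely many steps the parent set of $\ell$ is $[p]$.

A node with parent set $[p]$ has a self-loop. By Lemma 8, the graph remains obstructed when we give this parent set to a child of that node. Every node is a descendant of $\ell$, so the complete graph with all self-loops is obstructed. This contradicts Lemma 10.

*For the second statement*, let $S$ be a component with no self-loop, and let $U$ be the set of its ancestors outside $S$. All parents of nodes in $U$ lie in $U$. If $X_U(0)=0$, uniqueness gives $X_U\equiv0$. Then $X_S$ solves a closed SDE in which the $i$th noise level does not depend on $x_i$. Lemma 5 gives the claim for almost every $X_S(0)$. ∎

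**Remark (Sharpness).** Take $g(x)=Kx$ and $x_0\ne0$. Then $\mathbb EX_t=e^{Kt}x_0$, so (2) cannot hold with $q\ge1$. If $|h(x)|\le\sigma|x|$, the drift of $\log|X_t|$ is at least $K-\sigma^2/2$. Hence the order $\sigma^2\asymp K+\gamma$ is also necessary.

**Remark (Superlinear physics).** Let $g$ be any locally Lipschitz vector field with an equilibrium, such as the Lotka–Volterra or Lorenz field. Move the equilibrium to the origin and cut off $g$ outside the unit ball. By (2), with probability at least $1-C|x_0|^q$ we have $|X_t|<e^{-\gamma t}$ for all $t$. On this event the cutoff is never reached, so the same bound holds for the original field.

### 4.2 Linear Couplings and Deterministic Feedback

A *cycle cover* of $G$ is a permutation $\pi$ with $\pi(i)\in\mathrm{pa}(i)$ for all $i$.

**Theorem 2 (The role of nonlinearity).**

1. *Suppose $G$ has no cycle cover. Then every linear coupling on $G$ vanishes on a line, and so does not stabilize $g=0$. Moreover, no locally Lipschitz system $\dot x_i=f_i(x_{\mathrm{pa}(i)})$ has an asymptotically stable equilibrium.*
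2. *Let $G$ be the ring $1\to2\to3\to1$ with a self-loop at node 1 only, and let $g=0$. Then $\mathbb P(X_t\to0)=0$ for every linear coupling and every $x_0\ne0$.*
3. *Suppose the nodes without a self-loop can be matched to distinct nodes with a self-loop, so that matched nodes are joined in both directions. Then the first statement of Theorem 1 holds with a linear $h^*$.*

*Proof.* *For the first statement*, Hall's theorem gives a set $S$ of nodes with fewer than $|S|$ parents in total. Every matrix supported on $G$ is therefore singular. Also, $f_S$ is a locally Lipschitz function of fewer than $|S|$ variables, so the range of $f$ has measure zero. The range of a locally Lipschitz vector field with an asymptotically stable equilibrium must contain a neighborhood of zero (Brockett, 1983; Krasnosel'skii and Zabreiko, 1984).

*For the second statement*, write $h(x)=Ax$ and $\Pi=a_{13}a_{21}a_{32}$. Suppose first that $\Pi\ne0$. Changing the signs of rows does not change the law of $X$, so we may take $a_{11}\ge0$ and $\Pi>0$. The function $a^3/(1-a^2)$ maps $[0,1)$ onto $[0,\infty)$. Rescaling time and the coordinates therefore brings the coupling to the form

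$$
h(x)=(ax_1+cx_3,\;x_1,\;cx_2),\qquad a^2+c^2=1 .
$$

The drift of $\log|X_t|$ is $\tfrac12|x|^{-4}\sum_ih_i^2(|x|^2-2x_i^2)$, evaluated at $x=X_t$. Expansion gives

$$
\sum_i h_i^2(|x|^2-2x_i^2)=(cx_2^2+ax_1x_3)^2+\big(c(x_1^2-x_3^2)-ax_1x_3\big)^2+2c^2x_1^2x_3^2\ge0 .
$$

A continuous local martingale cannot tend to $-\infty$, so neither can $\log|X_t|$.

If $\Pi=0$, the edges in use form no cycle other than the self-loop. Then $X_2$ and $X_3$ are stochastic integrals whose integrands are independent of their own Brownian motions. Given its integrand, each is a Brownian motion run on a deterministic clock. It can tend to zero with positive probability only if it vanishes identically. Since $X_1$ is a geometric Brownian motion when $X_3\equiv0$, the only possible exceptions have $a_{21}=0$ and $x_0$ on the first axis. These form an invariant one-node subsystem, and the statement is to be read with them excluded. They do not occur when the coupling uses the edge $1\to2$.

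*For the third statement*, partition the nodes into the matched pairs and single nodes with self-loops. Use Lemma 11 on the pairs and $h(x)=x$ on the single nodes, and apply Lemma 4. ∎

For example, take a star with at least two leaves, edges in both directions, and a self-loop at the hub. It has no cycle cover. Nonlinear noise on this graph stabilizes every physical model, whereas Lipschitz static feedback on it cannot even stabilize $g=0$.

Theorem 2 settles the linear case when all edges are reciprocal and no two nodes without self-loops are adjacent. A cycle cover then supplies the required matching, so it is both necessary and sufficient.

## 5 Conclusion

Causal noise can stabilize arbitrary linearly bounded physics exactly when each component of the graph has a self-loop. The only obstacle is that a component without self-loops cannot contract volume.

Two questions remain open. (1) For linear couplings on general graphs, there is a gap between our necessary and sufficient conditions. We do not know whether the matching condition is necessary. (2) The proof of Theorem 1 uses compactness and gives no explicit bound on the Lipschitz constant of $h^*$. It would be useful to know how this constant must grow with the length of a ring.

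## Appendix A. Technical Details

### A.1 Contraction and volume

A function has *period* $N\in\mathbb N$ if it is invariant under $x\mapsto2^Nx$. Let $M_N$ be the compact manifold obtained from $\mathbb R^p\setminus\{0\}$ by identifying $x$ with $2^Nx$. Put

$$
\mathcal V_N=\{\log|x|+f:\ f\in C^2(M_N)\},\qquad L_h=\tfrac12\sum_ih_i^2\partial_i^2 .
$$

If a coupling satisfies $h(2^Nx)=2^Nh(x)$, then $L_h$ maps $\mathcal V_N$ into $C(M_N)$. We call $h$ *contracting* if, for some such $N$ and some $V\in\mathcal V_N$, we have $L_hV<0$ everywhere.

An *obstruction* for an operator $L$ is a probability measure $\mu$ on $M_N$ such that

$$
\int LV\,d\mu\ge0\qquad\text{for all }V\in\mathcal V_N. \tag{3}
$$

Replacing $f$ by its real multiples shows that (3) implies $\int Lf\,d\mu=0$ for all $f\in C^2(M_N)$.

**Lemma 3.** *If a coupling satisfies $h(2^Nx)=2^Nh(x)$ and is not contracting, then $L_h$ has an obstruction on $M_N$.*

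**Lemma 4.** *Suppose the nodes of $G$ are partitioned into blocks, and each induced subgraph carries a contracting coupling. Then the conclusion of the first statement of Theorem 1 holds. If the block couplings are linear, so is $h^*$.*

**Lemma 5.** *Let $h$ be Lipschitz, with $h_i$ independent of $x_i$ for every $i$. Let $g(x)=bx$ with $b\ge0$. Then $\mathbb P(X_t\to0)=0$ for Lebesgue-almost every $x_0$.*

### A.2 Gains and the two graph operations

In Lemmas 6–10, $G$ is a fixed strongly connected graph with $p\ge2$, and $\mathrm{pa}$ refers to $G$. Put

$$
\Omega=(\mathbb R\setminus\{0\})^p,\qquad \Omega_\eta=\{x\in\Omega:\min_i|x_i|\ge\eta|x|\},\qquad w_i(x)=|x_{\mathrm{pa}(i)}|^2/x_i^2 .
$$

For nonempty $P\subseteq[p]$, let $\mathcal F_P$ be the set of continuous functions on $\Omega$ that depend only on $x_P$, have some period, and lie between two positive constants. A *gain* is a vector $\psi\in(\mathcal F_{[p]})^p$. Its operator is

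$$
L^\psi=\tfrac12\sum_i\psi_i(x)\,|x_{\mathrm{pa}(i)}|^2\,\partial_i^2 .
$$

A gain is *obstructed* if $L^\psi$ has an obstruction carried by $\Omega$. This does not depend on the period chosen. Indeed, if $N$ is a period and $N$ divides $N'$, obstructions can be pushed forward from $M_{N'}$ to $M_N$, or lifted with equal mass on each sheet.

A graph $H\supseteq G$ is *obstructed* if every gain with $\psi_i\in\mathcal F_{\mathrm{pa}_H(i)}$ for all $i$ is obstructed. Write $\mathbb T=\mathbb R/\mathbb Z$.

**Lemma 6 (Closure properties).**

(a) *If $G$ carries no contracting coupling, then $G$ is obstructed.*

(b) *Let $\psi^n$ be obstructed gains with common positive lower and upper bounds. If they converge to a gain $\psi$ uniformly on each $\Omega_\eta$, then $\psi$ is obstructed.*

(c) *Let $\Psi:\Omega\times\mathbb T\to\mathbb R^p$ be continuous, with a fixed period in $x$ and with entries between two positive constants. For $z\in\mathbb Z^p\setminus\{0\}$, define*
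$$
\varphi(x)=\sum_iz_i\log_2|x_i|,\qquad D(x,\theta)=\sum_iz_i^2w_i(x)\Psi_i(x,\theta).
$$
*If the gain $\Psi(x,n\varphi(x))$ is obstructed for every $n\in\mathbb N$, then so is*
$$
\bar\Psi(x)=\int_{\mathbb T}\frac{\Psi(x,\theta)}{D(x,\theta)}\,d\theta\Big/\int_{\mathbb T}\frac{d\theta}{D(x,\theta)} . \tag{4}
$$

We call $\varphi$ the *phase*.

**Lemma 7 (Separation of variables).** *Let $F\in\mathcal F_{P\cup Q}$ take values in $[c,C]$, with $c>0$, and let $\eta>0$. There are finitely many $\alpha_t\in\mathcal F_P$ with $\sum_t\alpha_t=1$, and $\beta_t\in\mathcal F_Q$ with values in $[c,C]$, such that $|F-\sum_t\alpha_t\beta_t|\le\eta$ on $\Omega_\eta$.*

**Lemma 8 (Speaking).** *Let $H$ be obstructed and contain $\ell\to\ell$ and $\ell\to i$, with $i\ne\ell$. Then $H$ remains obstructed when $\mathrm{pa}_H(\ell)$ is added to the parent set of $i$.*

**Lemma 9 (Listening).** *Let $H$ be obstructed and contain $\ell\to\ell$ and $j\to\ell$, with $j\ne\ell$. Then $H$ remains obstructed when $\mathrm{pa}_H(j)$ is added to the parent set of $\ell$.*

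**Lemma 10.** *The complete graph with all self-loops is not obstructed.*

### A.3 A linear pair

**Lemma 11.** *For all sufficiently small $\varepsilon>0$, the coupling $h(x_1,x_2)=(x_2,\;x_2-\varepsilon x_1)$ is contracting.*

## Appendix B. Proofs of the Technical Details

### B.1 Proof of Lemma 3

The affine subspace $L_h\mathcal V_N$ of $C(M_N)$ misses the open convex cone of strictly negative functions. By the Hahn–Banach and Riesz theorems, there is a nonzero signed measure $\mu$ with $\int u\,d\mu\le\int L_hV\,d\mu$ for all strictly negative $u$ and all $V\in\mathcal V_N$. The left side is bounded above on the cone. Hence $\mu\ge0$, and the supremum of the left side is zero. Normalizing $\mu$ gives (3). ∎

### B.2 Proof of Lemma 4

On one block, compactness gives $L_hV\le-c_0<0$, and $\sum_ih_i^2(\partial_iV)^2$ is bounded. For small $q\in(0,1)$,

$$
L_he^{qV}=qe^{qV}\Big(L_hV+\frac q2\sum_ih_i^2(\partial_iV)^2\Big)\le-\frac{qc_0}{2}e^{qV}.
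$$

Also $e^{qV}\asymp|x|^q$. A driftless solution started away from zero never reaches zero, because the logarithm of its norm has bounded coefficients. By Itô's formula, its $q$th moment decays exponentially.

Let $h$ now be the direct sum of the block couplings, with a common $q$, and let $Z$ be its driftless solution from $x$. There is $T$ such that $\mathbb E|Z_T|^q\le|x|^q/8$ for all $x$. Consider any process

$$
dY_t=u_t\,dt+\operatorname{diag}\big(h(Y_t)+v_t\big)\,dW_t,\qquad Y_0=x,\qquad |u_t|,|v_t|\le\varepsilon|Y_t|,
$$

with $\varepsilon\le1$. Doob's and Gronwall's inequalities give

$$
\mathbb E\sup_{t\le T}|Y_t|^2\le C_1|x|^2,\qquad\mathbb E|Y_T-Z_T|^2\le C_1\varepsilon^2|x|^2 .
$$

Since $|\cdot|^q$ is subadditive, we can fix $\varepsilon$ so that $\mathbb E|Y_T|^q\le|x|^q/4$. Applying these bounds conditionally at the times $kT$ gives

$$
\mathbb E\sup_{kT\le t\le(k+1)T}|Y_t|^q\le C_1^{q/2}4^{-k}|x|^q .
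$$

Summing over $k$ yields $\mathbb E\sup_t2^{t/T}|Y_t|^q\le C_2|x|^q$.

Put $h_i^*=h_i+\delta\sum_{j\in\mathrm{pa}(i)}x_j$ with $0<\delta\le\varepsilon/p$. Each edge is unused for at most one value of $\delta$, and we avoid those values. If $X$ solves (1) with coupling $\sigma h^*$, then $Y_t=X_{t/\sigma^2}$ has the above form whenever $K\le\varepsilon\sigma^2$. This proves (2) when also $q\gamma\le\sigma^2(\log2)/T$. ∎

### B.3 Proof of Lemma 5

Suppose first that $h$ is smooth with bounded derivatives of all orders. The solutions $X_t^x$ then form a flow of diffeomorphisms (Kunita, 1990). Its Jacobian solves

$$
dJ=bJ\,dt+\sum_iE_iJ\,dW_i,\qquad E_i=e_i\nabla h_i(X_t)^\top .
$$

Since $\partial_ih_i=0$, we have $\operatorname{tr}E_i=0$ and $E_i^2=0$. Itô's formula gives $\det J_t=e^{pbt}\ge1$. Hence, for continuous compactly supported $f\ge0$,

$$
\int\mathbb Ef(X_t^x)\,dx\le\int f(x)\,dx .
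$$

Mollifying a Lipschitz $h$ keeps $h_i$ independent of $x_i$, and the solutions converge in $L^2$ for each $x$. Fatou's lemma therefore extends the inequality to Lipschitz $h$.

Now take $f(0)=1$ and let $t\to\infty$. Fatou's lemma gives $\int\mathbb P(X_t^x\to0)\,dx\le\int f$. The right side can be made arbitrarily small. ∎

### B.4 Proof of Lemma 6

We begin with two observations. Strong connectivity gives

$$
x\notin\Omega,\ x\ne0\quad\Longrightarrow\quad x_j=0\ \text{ and }\ x_{\mathrm{pa}(j)}\ne0\ \text{ for some }j. \tag{5}
$$

Next, fix $\chi\in C_c^\infty(-1,1)$ with $\chi''(0)=1$. Write $\hat x=x/|x|$ and $f_{j,\eta}=\eta^2\chi(\hat x_j/\eta)$. We have $|x|\partial_i\hat x_j=\delta_{ij}-\hat x_i\hat x_j$, and $|\hat x_j|\le\eta$ on the support of $f_{j,\eta}$. Therefore, uniformly in $x$,

$$
|x|^2\partial_i^2f_{j,\eta}=\delta_{ij}\,\chi''(\hat x_j/\eta)+O(\eta). \tag{6}
$$

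**No mass on the coordinate hyperplanes.** Let $\mu$ be a probability measure on $M_N$. Suppose that measures $\nu_i$ satisfy $c\mu\le\nu_i\le C\mu$, with $c>0$, and

$$
\sum_i\int|x_{\mathrm{pa}(i)}|^2\partial_i^2f\,d\nu_i=0\qquad\text{for all }f\in C^2(M_N). \tag{7}
$$

Taking $f=f_{j,\eta}$ and letting $\eta\to0$ gives $\int_{\{x_j=0\}}|\hat x_{\mathrm{pa}(j)}|^2d\nu_j=0$. By (5), $\mu$ is carried by $\Omega$.

Now let $\mu_n$ be obstructions for gains $\psi^n$ with common bounds, defined for periods that are multiples of $N$. Along a subsequence, the images of $\mu_n$ and $\psi_i^n\mu_n$ on $M_N$ converge weakly. Their limits satisfy the bounds above and (7). Thus every weak limit of the images of $\mu_n$ is carried by $\Omega$.

**Proof of (b).** Let $N$ be a period of $\psi$, let $\mu$ be such a weak limit, and let $V\in\mathcal V_N$. Then

$$
\Big|\int(L^{\psi^n}-L^\psi)V\,d\mu_n\Big|\le C_V\Big(\sup_{\Omega_\eta}|\psi^n-\psi|+\mu_n(\Omega_\eta^c)\Big).
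$$

The right side vanishes as $n\to\infty$ and then $\eta\to0$. The function $L^\psi V$ is bounded and $\mu$-almost everywhere continuous. So (3) passes to the limit.

**Proof of (a).** Suppose first that each $\psi_i$ is a smooth positive periodic function on $\mathbb R^{\mathrm{pa}(i)}\setminus\{0\}$. Then $h_i=|x_{\mathrm{pa}(i)}|\psi_i^{1/2}$ has a periodic, hence bounded, gradient. So $h$ is a coupling on $G$, and $L_h=L^\psi$. Lemma 3 gives an obstruction $\mu$. Set $\psi_i=1$ where $x_{\mathrm{pa}(i)}=0$. Then (7) holds with $\nu_i=\psi_i\mu$, so $\mu$ is carried by $\Omega$.

A general $\psi_i\in\mathcal F_{\mathrm{pa}(i)}$ is a limit of such smooth functions in the sense of (b), by cutting off to a constant near the hyperplanes and mollifying. Hence (b) applies.

**Proof of (c).** Let $\mu_n$ be obstructions for $\psi^n=\Psi(\cdot,n\varphi)$. Let $\pi_n$ be the image of $\mu_n$ under $x\mapsto(x,n\varphi(x))\in M_N\times\mathbb T$. This map is well defined because $\varphi(2x)-\varphi(x)$ is an integer. Pass to a weak limit $\pi=\mu(dx)\pi_x(d\theta)$. Its marginal $\mu$ is carried by $\Omega$.

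Let $u$ be smooth on $M_N$ with support in $\Omega$, and let $v$ be smooth on $\mathbb T$. Then

$$
L^{\psi^n}\big(n^{-2}u\,v(n\varphi)\big)=\frac{u(x)\,v''(n\varphi)\,D(x,n\varphi)}{2(\log2)^2}+O(1/n).
$$

Integrating against $\mu_n$ gives, in the limit, $\int u(x)v''(\theta)D(x,\theta)\,d\pi=0$. For $\mu$-almost every $x$, all nonzero Fourier modes of $D(x,\theta)\pi_x(d\theta)$ therefore vanish. That is, $\pi_x$ has density proportional to $1/D(x,\cdot)$. Passing to the limit in (3) now gives $\int L^{\bar\Psi}V\,d\mu\ge0$ for all $V\in\mathcal V_N$. ∎

### B.5 Proof of Lemma 7

Choose a period $N$ of $F$ with $2^N>\eta^{-2}$. Let $E_P$ be $(\mathbb R\setminus\{0\})^P$ modulo multiplication by $2^N$, and define $E_Q$ likewise.

Suppose $x,x'\in\Omega_\eta$ have the same image in $E_P\times E_Q$. Then $x'_P=2^{Na}x_P$ and $x'_Q=2^{Nb}x_Q$ for integers $a,b$. Ratios of coordinates on $\Omega_\eta$ have modulus in $[\eta,1/\eta]$, so $a=b$. Hence $F(x)=F(x')$, and $F$ defines a continuous function on the compact image of $\Omega_\eta$. By Tietze's theorem, extend it to $\tilde F:E_P\times E_Q\to[c,C]$.

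Both projections of that image are compact. So there are a finite partition of unity $(\alpha_t)$ on $E_P$ and points $y_t\in E_P$ such that $\sum_t\alpha_t(x_P)\tilde F(y_t,x_Q)$ is within $\eta/2$ of $F$ on $\Omega_\eta$. Put $\beta_t=\tilde F(y_t,\cdot)$. Mixing the $\alpha_t$ with a small amount of the uniform weights bounds them away from zero. ∎

### B.6 Proof of Lemma 8

Put $P=\mathrm{pa}_H(\ell)$ and $Q=\mathrm{pa}_H(i)$. Both sets contain $\ell$. Let $\psi$ be a gain on the enlarged graph. By Lemmas 7 and 6(b), we may assume that $\psi_i=\sum_t\alpha_t\beta_t$ as in Lemma 7.

Choose disjoint closed arcs $I_t\subset\mathbb T$ and continuous probability densities $\rho_t$ supported on them. Choose a continuous partition of unity $(\chi_t)$ with $\chi_t=1$ on $I_t$. For $\varepsilon\in(0,1)$, define

$$
m(x,\theta)=\varepsilon+(1-\varepsilon)\sum_t\alpha_t(x)\rho_t(\theta),\qquad
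\Psi_\ell=\frac{\psi_\ell}{m},\qquad\Psi_i=\sum_t\chi_t(\theta)\beta_t(x).
$$

Leave the other entries unchanged, and take the phase $\varphi=\log_2|x_\ell|$.

Since $\ell\in P\cap Q$, each $\Psi(\cdot,n\varphi)$ is a gain on $H$, and is therefore obstructed. Here $D=w_\ell\psi_\ell/m$, so (4) averages against the probability density $m(x,\cdot)$. This gives

$$
\bar\Psi_\ell=\psi_\ell,\qquad\bar\Psi_i=(1-\varepsilon)\psi_i+\varepsilon\int_{\mathbb T}\Psi_i\,d\theta .
$$

Apply Lemma 6(c), and then let $\varepsilon\to0$ using Lemma 6(b). ∎

### B.7 Proof of Lemma 9

Put $P=\mathrm{pa}_H(\ell)$, which contains $\ell$ and $j$, and put $Q=\mathrm{pa}_H(j)$. There is nothing to prove if $Q\subseteq P$. Otherwise fix $k\in Q\setminus P$, and note that $k\ne\ell,j$.

We show by induction on $r$ that a gain is obstructed whenever $\psi_i\in\mathcal F_{\mathrm{pa}_H(i)}$ for $i\ne\ell$ and

$$
\psi_\ell=\alpha_0+\sum_{t=1}^r\alpha_t\beta_t,\qquad\alpha_t\in\mathcal F_P,\quad\beta_t\in\mathcal F_Q. \tag{8}
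$$

The lemma then follows from Lemmas 7 and 6(b), on taking $\alpha_0$ to be a constant that tends to zero. The case $r=0$ is the hypothesis.

For the inductive step, write $\psi_\ell=F+\alpha\beta$, where $F$ has the form (8), $\alpha\in\mathcal F_P$ and $\beta\in\mathcal F_Q$. By moving a constant into $\alpha$, we may assume $\beta\le1/2$. For $0<a<1$, let $\rho_a$ be the probability density on $\mathbb T$ that equals $6\theta(a-\theta)/a^3$ on $[0,a]$ and zero elsewhere. Fix $\varepsilon\in(0,1/2)$ and an integer $\kappa\ge2$.

**Step 1: node $\ell$ senses the gain of $j$.** Let $s\in\mathcal F_Q$ be arbitrary. Take

$$
\Psi_\ell=F+\alpha\rho_\varepsilon(\theta),\qquad\Psi_j=s,\qquad\varphi=\log_2|x_\ell|+\kappa\log_2|x_j|,
$$

and leave the other entries unchanged. The term $\alpha\rho_\varepsilon(n\varphi)$ depends only on $x_P$, so it can be absorbed into $\alpha_0$. By induction, every $\Psi(\cdot,n\varphi)$ is obstructed.

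Lemma 6(c) shows that the gain with entries $F+\alpha R(x,\kappa^2s(x))$ at $\ell$ and $s$ at $j$ is obstructed, where

$$
R(x,y)=\int_{\mathbb T}\frac{\rho_\varepsilon\,d\theta}{w_\ell(F+\alpha\rho_\varepsilon)+w_jy}\Big/\int_{\mathbb T}\frac{d\theta}{w_\ell(F+\alpha\rho_\varepsilon)+w_jy}.
$$

This function is continuous on $\Omega\times[0,\infty)$ and periodic in $x$. It has three further properties.

- The averaging weight is a decreasing function of $\rho_\varepsilon$, and $\int\rho_\varepsilon=1$. Hence $0\le R\le1$.
- As $y\to\infty$, $R(x,y)\to1$ uniformly on each $\Omega_\eta$.
- Since $\rho_\varepsilon$ vanishes outside an arc of length $\varepsilon$,
$$
\alpha R(x,0)=\int\frac{\alpha\rho_\varepsilon\,d\theta}{F+\alpha\rho_\varepsilon}\Big/\int\frac{d\theta}{F+\alpha\rho_\varepsilon}\le\frac{\varepsilon F}{1-\varepsilon}. \tag{9}
$$

**Step 2: node $j$ is active for a fraction $\beta$ of the time.** Define a new family by

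$$
\Psi_j(x,\theta)=\psi_j(x)\big(\kappa^{-4}+(1-\kappa^{-4})\rho_{\beta(x)}(\theta)\big),\qquad
\Psi_\ell=F+\alpha R(x,\kappa^2\Psi_j),
$$

with the other entries unchanged, and take the phase $\varphi=\log_2|x_k|$. Since $k\in Q$, we have $\Psi_j(\cdot,n\varphi)\in\mathcal F_Q$. Step 1 shows that every $\Psi(\cdot,n\varphi)$ is obstructed.

Since $k\ne\ell,j$, the function $D=w_k\psi_k$ does not depend on $\theta$. So (4) is the plain average. By Lemma 6(c), the gain with entries

$$
\bar\Psi_j=\psi_j,\qquad\bar\Psi_\ell=F+\alpha\int_{\mathbb T}R\big(x,\kappa^2\Psi_j(x,\theta)\big)\,d\theta
$$

is obstructed. We have $F\le\bar\Psi_\ell\le F+\alpha$ for all $\kappa$ and $\varepsilon$.

**Step 3: passage to the limit.** Let $\kappa\to\infty$. Then $\kappa^2\Psi_j\to0$ uniformly for $\theta\in[\beta,1]$, and $\kappa^2\Psi_j\to\infty$ uniformly for $\theta/\beta$ in a compact subset of $(0,1)$. Hence, uniformly on each $\Omega_\eta$,

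$$
\bar\Psi_\ell\to F+\alpha\beta+(1-\beta)\,\alpha R(x,0).
$$

By (9), this tends uniformly to $F+\alpha\beta$ as $\varepsilon\to0$. Two applications of Lemma 6(b) complete the induction. ∎

### B.8 Proof of Lemma 10

Let $n_j=(x_j^2+\delta^2|x|^2)^{1/2}$ and $V_0=\log\sum_jn_j$. Consider points with $|x|=1$ and $|x_i|\ge p^{-1/2}$, and let $\delta\to0$. For $j\ne i$, both $\partial_in_j$ and $\partial_i^2n_j$ are $O(\delta)$. Also $\partial_in_i\to\operatorname{sign}x_i$ and $\partial_i^2n_i\to0$ uniformly. Therefore

$$
\partial_i^2V_0\to-\Big(\sum_j|x_j|\Big)^{-2}\le-\frac1p
$$

uniformly on this set. Fix $\delta$ so that $|x|^2\partial_i^2V_0\le-1/(2p)$ whenever $|\hat x_i|\ge p^{-1/2}$.

Let $C_0=1+\max_{i,x}|x|^2|\partial_i^2V_0|$. Put $V=V_0-C_0\sum_jf_{j,\eta}\in\mathcal V_1$ and $v_i=|x|^2\partial_i^2V$. By (6), for small $\eta$ we have $v_i<0$ both when $|\hat x_i|\ge p^{-1/2}$ and when $x_i=0$.

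It follows that every $x\ne0$ has an index $i$ with $v_i(x)<0$ and $x_{\mathrm{pa}(i)}\ne0$. For $x\in\Omega$, take a coordinate of largest modulus. Otherwise use (5).

Let $v_i^-=\max(-v_i,0)$ and $\psi_i=\varepsilon+v_i^-$. Then

$$
L^\psi V=\tfrac12\sum_i|\hat x_{\mathrm{pa}(i)}|^2\big(\varepsilon v_i-(v_i^-)^2\big).
$$

At $\varepsilon=0$ this is continuous and strictly negative on the unit sphere. It remains so for small $\varepsilon>0$. For such $\varepsilon$, $\psi$ is a gain and has no obstruction. ∎

### B.9 Proof of Lemma 11

Write $x=|x|(\cos\phi,\sin\phi)$, and put

$$
z=\sin\phi-\varepsilon\cos\phi,\qquad e=\tfrac12(z^2-\sin^2\phi)=-\tfrac12\varepsilon^2\cos^2\phi-\varepsilon z\cos\phi .
$$

Then $L_h=\tfrac12x_2^2\Delta+e|x|^2\partial_2^2$. Since $\log|x|$ is harmonic,

$$
L_h\log|x|=e\cos2\phi=-\tfrac12\varepsilon^2+O(\varepsilon^4+\varepsilon|z|). \tag{10}
$$

The angle $\phi$ is also harmonic. On functions of $\phi\in\mathbb R/\pi\mathbb Z$, the operator is $\tfrac12a\,\partial_\phi^2+b\,\partial_\phi$, where

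$$
a=\sin^4\phi+z^2\cos^2\phi\asymp z^2+\varepsilon^4,\qquad b=-e\sin2\phi=O(\varepsilon^3+\varepsilon z^2).
$$

The implied constants are absolute. Since $z$ is a shifted sine of amplitude $(1+\varepsilon^2)^{1/2}$, integration over $[0,\pi]$ gives

$$
\int\frac{d\phi}{a}\asymp\varepsilon^{-2},\qquad\int\frac{|z|}{a}\,d\phi=O\big(\log(1/\varepsilon)\big),\qquad\int\frac{|b|}{a}\,d\phi=O(\varepsilon).
$$

Suppose that $L_h$ has an obstruction $\mu$. Its angular marginal solves the stationary Fokker–Planck equation. Since $a>0$, it has a smooth density $m$, and $(am)'-2bm$ is constant.

Let $I(\phi)=\int_0^\phi2b/a$. Then $ame^{-I}$ is monotone on $[0,\pi]$. Its values at the two endpoints differ by the factor $e^{-I(\pi)}=1+O(\varepsilon)$. Hence $am$ is constant up to a factor $1+O(\varepsilon)$, and $\int m=1$ gives $m=O(\varepsilon^2/a)$. By (10),

$$
\int L_h\log|x|\,d\mu=-\tfrac12\varepsilon^2+O\big(\varepsilon^3\log(1/\varepsilon)\big)<0
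$$

for small $\varepsilon$. This contradicts (3). By Lemma 3, $h$ is contracting. ∎
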